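# Persistence, patience and looking ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent tracks a stationary Gaussian AR(1) state under quadratic loss. He can buy signals about its value at any date, at one constant price per unit of precision. Let $\rho\in(0,1)$ be the autocorrelation and $\delta\in(0,1)$ his discount factor. I show that he has a unique steady state, in which each period's purchases concern at most two adjacent dates. He looks ahead at some price if and only if $\rho^2+\delta>1$. In that case, persistence *lowers* his steady-state cost when information is cheap, reversing the known result for signals about the present. For every $\delta$ and all but countably many prices, it also lowers this cost when $\rho$ is near one. The optimal policy converges to the steady state if $\delta>\rho^2$. Without this condition, it converges locally at all but countably many prices.

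*Keywords*: AR(1) process, foresight, information acquisition, patience, persistence

*JEL classification*: C61, D83

## 1 Introduction

A firm tracking its demand can survey this quarter's customers, or it can ask about next quarter's orders. The second survey says less about today but more about tomorrow. Which date should the firm learn about? And does having this choice change which environments are costly to track?

I study these questions in the model of Davies (2026a). His agent tracks a Gaussian AR(1) state with autocorrelation $\rho$, has discount factor $\delta$, and buys signals of the current state at a constant price per unit of precision. Davies shows that persistence always raises the agent's steady-state cost. I keep the payoffs and the price, but let each signal concern a date of the agent's choosing.

Buying a signal before the date it describes has two effects:

1. the agent pays for it sooner;
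2. he uses it as that date approaches, and not only as it recedes.

The second effect wins at some price if and only if $\rho^2+\delta>1$ (Lemmas 2 and 3). For all parameter values there is a unique steady state (Proposition 1). The optimal policy converges to it if $\delta>\rho^2$, and converges locally at all but countably many prices (Proposition 2). Provided the agent buys information, his horizon weakly lengthens with persistence and patience (Proposition 4).

My main result is that looking ahead reverses the effect of persistence (Proposition 5). Persistence raises the steady-state cost at every price if $\rho^2+\delta\le1$. Otherwise it lowers the cost when information is cheap. Moreover, for any $\delta>0$ and all but countably many prices, the cost falls as the state approaches a random walk. The effect of patience changes too. It still sharpens the beliefs and lowers the costs of an agent who buys information, but it can make him buy *less* (Propositions 3 and 6).

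Besides Davies (2026a), the closest papers are Chahrour and Jurado (2021), Jurado (2023), and Venkat et al. (2013). The first two let agents choose information about the future. They measure information by entropy and allow flexible signals, whereas my agent pays for precision date by date. Venkat et al. compute the error in estimating an Ornstein–Uhlenbeck process with an exogenous lookahead and precision. Here both are chosen, and discounting determines the lookahead. Immorlica et al. (2021) and Davies (2026b) study purchases of signals about the current state. Bardhi (2024) studies where to sample a Gaussian path before a single decision.

## 2 Model

**Environment.** Dates are indexed by $u\in\mathbb Z$. The state is the stationary process $\theta_u=\rho\theta_{u-1}+\eta_u$, where $\rho\in(0,1)$ and the shocks $\eta_u$ are independent standard normals. The agent acts at times $t=1,2,\ldots$.

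**Information.** At time $t$, the agent chooses a precision $x_t(u)\ge0$ for each date $u$. He observes $\theta_u$ plus independent Gaussian noise with variance $1/x_t(u)$. He starts with an *endowment* of such signals, whose precisions $X_0(u)$ are bounded and vanish for large $u$. His *stock* at time $t$ is $X_t\equiv X_0+x_1+\cdots+x_t$. Let $\mathcal H_t$ collect his signals, and define
$$g_t(u)\equiv\operatorname{Cov}(\theta_t,\theta_u\mid\mathcal H_t),\qquad V_t\equiv g_t(t).$$

**Costs.** The agent estimates $\theta_t$ under squared loss, so his expected loss is $V_t$. Each unit of precision costs $c>0$. (A shock variance $\sigma^2\neq1$ amounts to rescaling the state and replacing $c$ with $c/\sigma^4$.)

**Choices.** Posterior covariances do not depend on signal realizations, so a *policy* is a deterministic sequence $(x_t)_{t\ge1}$. The agent has discount factor $\delta\in(0,1)$ and minimizes
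$$\sum_{t\ge1}\delta^{t-1}\Big(V_t+c\sum_u x_t(u)\Big).$$
Davies (2026a) imposes $x_t(u)=0$ for $u\ne t$.

## 3 Optimal policy

A marginal unit of precision about $\theta_u$ lowers $V_t$ by $g_t(u)^2$. So its present value at time $t$ is
$$m_t(u)\equiv\sum_{j\ge0}\delta^j g_{t+j}(u)^2 .$$
Lemma 1 is a dynamic version of the equivalence theorem for optimal designs (Kiefer, 1974).

**Lemma 1.** *There is a unique optimal policy. A policy with finite cost is optimal if and only if $m_t(u)\le c$ for all $t$ and $u$, with equality whenever $x_t(u)>0$.*

Appendix A contains all proofs.

Holding a unit of precision for one extra period costs $(1-\delta)c$ in interest. So the agent compares posterior covariances with the threshold
$$\gamma\equiv\sqrt{(1-\delta)c}.$$

**Lemma 2.** *Under the optimal policy:*

*(i) the agent never buys signals about the past;*

*(ii) he learns in chronological order: if $x_t(u)>0$, $x_s(v)>0$ and $t<s$, then $u\le v$;*

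*(iii) if $\rho^2+\delta\le1$, then he buys signals about the present only.*

To understand part (iii), consider a unit of precision about tomorrow. It is worth at most $\rho^2c$ for today's decision, and it saves at most $\delta c$ on tomorrow's purchases.

## 4 Steady-state analysis

A *schedule* is a summable sequence $z=(z_k)_{k\in\mathbb Z}\ge0$. The agent follows it by setting $x_t(t+k)=z_k$. Had he always done so, his endowment would be $X_0(k)=Z_k\equiv\sum_{j\ge k}z_j$. I call $z$ a *steady state* if following it is optimal given this endowment. Along such a path, neither $h_k\equiv g_t(t+k)$ nor
$$M_k\equiv m_t(t+k)=\sum_{j\ge0}\delta^jh_{k-j}^2$$
depends on $t$.

**Proposition 1.** *There is a unique steady state $z$, and it is continuous in $(\rho,\delta,c)$. It is nonzero if and only if*
$$c<\frac{1}{(1-\rho^2)^2}\max_{k\ge0}\sum_{j\ge0}\delta^j\rho^{2|k-j|}.\tag{1}$$
*In that case there are leads $L\ge0$ and $n\equiv L+1$, and numbers $0\le y<x$, such that $z_L=x-y$, $z_n=y$, and $z_k=0$ otherwise.*

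*For any schedule of this form, define $\lambda\in(0,\rho)$ by $x=(\rho-\lambda)(1-\rho\lambda)/\lambda$. Then*
$$h_n=\frac{\lambda^n}{1-\rho\lambda+y},\qquad h_k=\begin{cases}\lambda h_{k+1}+\lambda^{k+1}/\rho&\text{if }0\le k\le L,\\ \lambda h_{k+1}&\text{if }k<0.\end{cases}\tag{2}$$
*The schedule is the steady state if and only if $M_L=c$ and $h_L\ge\gamma\ge h_n$, with $h_n=\gamma$ when $y>0$.*

The recursion in (2) is a form of the smoother of Rauch et al. (1965). I write $V^*\equiv h_0$ for the steady-state variance and $x^*\equiv\sum_kz_k$ for the steady-state precision. When (1) holds, the *horizon* $H^*$ is the largest $k$ with $z_k>0$.

The steady state has a closed form when the agent learns about both today and tomorrow.

**Lemma 3.** *Let $S\equiv\sqrt{1+2\rho\gamma+\rho^2c}$. If $z_0>0$ and $z_1>0$, then*
$$\lambda=\frac{\rho\sqrt c}{S},\qquad V^*=\frac{(1+\rho\gamma)\sqrt c}{S},\qquad z_1=\frac{\rho V^*}{\gamma}-1.$$
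*If $\rho^2+\delta>1$, then this case obtains for all sufficiently small $c$.*

### 4.1 Convergence

Say the optimal policy *converges* if $V_t\to V^*$ and $x_t(t+k)\to z_k$ for each $k$.

**Proposition 2.**

*(i) If $\delta>\rho^2$, then the optimal policy converges for every price and endowment.*

*(ii) If $z_0>0$ and $X_0=0$, then $V_t=V^*$ for all $t$, and the agent follows $z$ from time 2.*

*(iii) Fix any $\rho$ and $\delta$. For all but countably many $c$, the optimal policy converges from every endowment that vanishes where $Z$ does and is close enough to $Z$ in the supremum norm.*

So an initially uninformed agent converges, except possibly when $1-\rho^2<\delta\le\rho^2$ and all steady-state purchases concern the future. In that case I have proved only the local result (iii).

### 4.2 Beliefs, purchases and the horizon

**Proposition 3.** *Suppose (1) holds. Then $V^*$ is strictly decreasing in $\delta$. Wherever $z_0>0$ and $z_1>0$, the precision $x^*$ is also strictly decreasing in $\delta$.*

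An agent confined to the present can sharpen his beliefs only by buying more. An agent who can look ahead can also buy earlier. In the case of Lemma 3, patience makes him substitute earlier purchases for larger ones.

**Proposition 4.** *Where (1) holds, $H^*$ is nondecreasing in $\rho$ and in $\delta$. If $c<(1+\rho^2)/(1-\rho^2)^3$, then*
$$H^*\sim\frac{\log(1-\delta)}{2\log\bar\lambda}\quad\text{as }\delta\to1,$$
*where $\bar\lambda\in(0,\rho)$ solves $\bar\lambda^2(1+\bar\lambda^2)=\rho^2c\,(1-\bar\lambda^2)^3$.*

The horizon grows slowly because covariances decay geometrically with the lead, and the agent stops buying where they fall to $\gamma$.

### 4.3 Steady-state cost

The agent's cost per period in the steady state is $C^*\equiv V^*+cx^*$.

**Proposition 5.** *Fix $\delta\in(0,1)$.*

*(i) For every $c$, the cost $C^*$ is strictly increasing in $\rho$ on the interval where $\rho^2+\delta\le1$.*

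*(ii) If $\rho^2+\delta>1$, then as $c\to0$,*
$$\frac{\partial C^*}{\partial\rho}=-\big(2\rho-\sqrt{1-\delta}\big)c+O(c^{3/2}),$$
*which is negative for all sufficiently small $c$.*

*(iii) For all but countably many $c>0$, there is $\bar\rho<1$ such that $C^*$ is strictly decreasing in $\rho$ on $(\bar\rho,1)$.*

Persistence carries old uncertainty forward, which hurts the agent. It also makes future states more informative about the current one, which helps him only if he holds signals about them. For example, let $(\delta,c)=(0.9,0.1)$ and raise $\rho$ from $0.5$ to $0.9$. The cost of an agent confined to the present rises from about $0.540$ to $0.553$, whereas $C^*$ falls from about $0.531$ to $0.504$.

Patience lowers costs at every horizon, and the turning point in $\rho$ is explicit in the patient limit.

**Proposition 6.** *Where (1) holds, $C^*$ is strictly decreasing in $\delta$. For all $\rho$ and $c$,*
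$$\lim_{\delta\to1}C^*=\min_{x\ge0}\left\{\frac1{\sqrt{(1+\rho^2+x)^2-4\rho^2}}+cx\right\}.$$
*This limit is increasing in $\rho$ where $4c(1-\rho^2)^{3/2}>1$, and decreasing where $4c(1-\rho^2)^{3/2}<1$.*

In particular, if $c\le1/4$, then the limiting cost falls with persistence over the whole interval $(0,1)$.

## References

Bardhi, A. (2024). Attributes: Selective learning and influence. *Econometrica*, 92(2):311–353.

Böttcher, A. and Silbermann, B. (1999). *Introduction to Large Truncated Toeplitz Matrices*. Springer.

Cass, D. and Shell, K. (1976). The structure and stability of competitive dynamical systems. *Journal of Economic Theory*, 12(1):31–70.

Chahrour, R. and Jurado, K. (2021). Optimal foresight. *Journal of Monetary Economics*, 118:245–259.

Davies, B. (2026a). Persistence, patience and costly information acquisition. arXiv:2603.11453.

Davies, B. (2026b). Learning about a changing state. arXiv:2401.03607.

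Immorlica, N., Kash, I. A., and Lucier, B. (2021). Buying data over time: Approximately optimal strategies for dynamic data-driven decisions. arXiv:2101.07304.

Jurado, K. (2023). Rational inattention in the frequency domain. *Journal of Economic Theory*, 208:105604.

Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). *Annals of Statistics*, 2(5):849–879.

Rauch, H. E., Tung, F., and Striebel, C. T. (1965). Maximum likelihood estimates of linear dynamic systems. *AIAA Journal*, 3(8):1445–1450.

Venkat, K., Weissman, T., Carmon, Y., and Shamai, S. (2013). Information, estimation, and lookahead in the Gaussian channel. arXiv:1302.2167.

## A Proofs

### A.1 Proof of Lemma 1

The prior precision operator on $\ell^2(\mathbb Z)$ is
$$(Qf)(u)=(1+\rho^2)f(u)-\rho f(u-1)-\rho f(u+1),$$
and $Q\ge(1-\rho)^2$. Treating stocks as diagonal operators, we have $(Q+X_t)g_t=e_t$, the unit vector at $t$. Expanding the inverse in a Neumann series around the diagonal shows that $g_t>0$.

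Let primes denote a second policy with finite cost, and let $D_t\equiv X_t'-X_t$. Applying the resolvent identity twice gives
$$V_t'-V_t=-\sum_uD_t(u)g_t(u)^2+R_t,\qquad R_t\equiv\langle D_tg_t,(Q+X_t')^{-1}D_tg_t\rangle.\tag{A.1}$$
So the second policy's cost exceeds the first's by
$$\sum_{t,u}\delta^{t-1}\big(x_t'(u)-x_t(u)\big)\big(c-m_t(u)\big)+\sum_t\delta^{t-1}R_t.$$
The last sum is positive unless the policies coincide, and it is $O(\varepsilon^2)$ if they differ by $\varepsilon$ in one purchase. This proves necessity, sufficiency and uniqueness.

For existence, take a minimizing sequence. Its purchases at each time are bounded in $\ell^1$, so a subsequence converges pointwise. Each $V_t$ converges by (A.1) and dominated convergence. Fatou's lemma shows that the limit is optimal. ∎

### A.2 Proof of Lemma 2

Iterating the equations $(Q+X_t)g_t=0$ at dates after $u\ge t$ gives
$$\rho g_t(u)-g_t(u+1)=\sum_{i\ge1}\rho^{i-1}X_t(u+i)g_t(u+i)\ge0.\tag{A.2}$$
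Symmetrically, $g_t(u-1)\le\rho g_t(u)$ for $u\le t$. Hence, under any policy,
$$g_t(u)\le\rho^{|u-t|}/(1-\rho^2).\tag{A.3}$$

(i) If $u<t$, then $m_t(u)\le\rho^2m_t(u+1)<c$.

(ii) Lemma 1 gives
$$m_t(u)-\delta^{s-t}m_s(u)\ge(1-\delta^{s-t})c\ge m_t(v)-\delta^{s-t}m_s(v).$$
That is, $\sum_{j=t}^{s-1}\delta^{j}\big(g_j(u)^2-g_j(v)^2\big)\ge0$. But $v\ge s$ by (i), so $u>v$ would make every term negative.

(iii) If $x_t(u)>0$ and $u>t$, then (A.2) gives $g_t(u)<\rho g_t(u-1)$. So
$$c=g_t(u)^2+\delta m_{t+1}(u)<(\rho^2+\delta)c.\qquad∎$$

### A.3 Proof of Proposition 1

By Lemma 1, $z$ is a steady state if and only if $M_k\le c$ for all $k$, with equality on the support of $z$.

*Shape.* The increments $d_k\equiv M_k-M_{k-1}$ satisfy
$$d_k=h_k^2-h_{k-1}^2+\delta d_{k-1}.\tag{A.4}$$
The sequence $h$ rises strictly until $k=0$ and falls strictly afterwards. So $d_k>0$ for $k\le0$, and $d_k\le0$ implies $d_{k+1}<0$. Thus $M$ is single-peaked, with at most two maximizers, which are adjacent and nonnegative. This gives the stated form.

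Since $M_k=h_k^2+\delta M_{k-1}$, in a steady state $z_j>0$ implies $h_j\ge\gamma\ge h_{j+1}$. Therefore, for $k\ge1$,
$$Z_k>0\ \Rightarrow\ h_k\ge\gamma,\qquad\qquad Z_k<Z_0\ \Rightarrow\ h_k\le\gamma.\tag{A.5}$$

*Existence.* By (A.3), there is $N$ such that $M_k<c$ for every schedule and every $k>N$. Also
$$Z_kM_k\le\sum_jZ_jh_j^2\le\langle h,(Q+Z)h\rangle=h_0\le\frac1{1-\rho^2}.\tag{A.6}$$
Take $B>1/(c(1-\rho^2))$. By Brouwer's theorem, the map $z_k\mapsto\min\{B,\max\{0,z_k+M_k-c\}\}$ has a fixed point in $[0,B]^{\{0,\ldots,N\}}$. By (A.6), no coordinate equals $B$. Since $M_k<M_0$ for $k<0$, the fixed point is a steady state.

*Uniqueness.* Let $z$ and $z'$ be steady states with $Z_0\ge Z_0'$, and let $f\equiv h-h'$. If $Z_k<Z_k'$, then $k\ge1$, and (A.5) gives $h_k\le\gamma\le h_k'$. So $(Q+Z)f=(Z'-Z)h'$ is nonpositive wherever $f>0$. But it would be positive at a positive maximum of $f$. Hence $h\le h'$.

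If $Z_0=0$, both schedules vanish. Otherwise $c=M_L\le M_L'\le c$, so $h_k=h_k'$ for all $k\le L$. The equation at $k=-1$ then gives $Z_0=Z_0'$. By symmetry $h=h'$, and so $Z=Z'$.

The bounds $N$ and $B$ are locally uniform in the parameters, so uniqueness implies continuity. For $z=0$, (A.3) holds with equality, which gives (1).

*Formulas.* We have $1+\rho^2+x=\rho(\lambda+1/\lambda)$. The equations $(Q+Z)h=e_0$ at $k<0$ and square summability give $h_k=\lambda h_{k+1}$. The equation at $0$ then reads $h_0-\lambda h_1=\lambda/\rho$. Those at $1\le k\le L$ read $h_k-\lambda h_{k+1}=\lambda(h_{k-1}-\lambda h_k)$. Since $h_{n+1}=\rho h_n$ by (A.2), the equation at $n$ reads
$$(1+y)h_n=\rho h_L.\tag{A.7}$$
These give (2). If $M_L=c$, then $M_{L-1}\le c$ is equivalent to $h_L\ge\gamma$, and $M_n-c=h_n^2-\gamma^2$. The last claim follows because $M$ is single-peaked. ∎

### A.4 Proof of Lemma 3

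Here $L=0$ and $h_1=\gamma$. So (2) gives $V^*=\lambda(\gamma+1/\rho)$, and $M_0=c$ reads $(V^*)^2=c(1-\delta\lambda^2)$. Solving and using (A.7) gives the formulas.

As $c\to0$, the formulas give $\lambda\to0$, $x\to\infty$ and $y\to\rho/\sqrt{1-\delta}-1$. If $\rho^2+\delta>1$, then eventually $0<y<x$, and Proposition 1 applies. ∎

### A.5 Facts used in the remaining proofs

Suppose (1) holds. Write
$$q\equiv\lambda^2,\qquad A\equiv\frac{\lambda}{\rho(1-q)},\qquad w\equiv\frac{(1-\lambda)^2}{\lambda},$$
so that $x=\rho w-(1-\rho)^2$.

*Bounds.* Solving (2) gives
$$h_k=A(\lambda^k+\epsilon\lambda^{-k})\qquad(0\le k\le n)\tag{A.8}$$
for a constant $\epsilon$. It is positive because $1-\rho\lambda+y\le\rho/\lambda-\rho^2<1/A$. From (2), (A.6) and $M_0\le c$,
$$A<V^*\le\sqrt c,\qquad x\le\frac{V^*}{c},\qquad\frac{\lambda^n}{1+x}\le\gamma\le\frac{\lambda^n}{\rho(1-\rho\lambda)}.\tag{A.9}$$

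*Branches.* For each $L$, the *pure branch* solves (2) and $M_L=c$ with $y=0$. The *split branch* solves them with $h_n=\gamma$. In both cases (2) gives $\partial M_L/\partial\lambda>0$, so each branch is a smooth function of the parameters.

Call a branch *active* where its schedule is the steady state, allowing $0\le y\le x$. Along a convergent sequence of parameters, one branch is active infinitely often, and by continuity it is active at the limit. So every limit of difference quotients of a steady-state quantity is its derivative along an active branch. To prove monotonicity, it therefore suffices to sign these derivatives.

*Exceptional prices.* For $\rho\in(0,1]$, call $c$ *exceptional* if some pure branch has $\lambda\in(0,\rho)$ and $\gamma\in\{h_L,h_n\}$. This requires $(1-\delta)M_L/h_L^2\in\{1,\rho^2\}$. The ratio $M_L/h_L^2$ is a nonconstant rational function of $\lambda$: it equals $1/(1-\delta q)$ if $L=0$, and it is unbounded as $\lambda\to0$ otherwise. So each $L$ allows finitely many $\lambda$, each of which determines $c=M_L$. Given $(\rho,\delta)$, the exceptional prices are thus countable.

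### A.6 Proof of Proposition 2

**(i)** I use a weighted version of the price–quantity comparison familiar from turnpike theory (Cass and Shell, 1976). Let primes denote the steady-state path, and put $D_t\equiv X_t-X_t'$ and $f_t\equiv g_t'-g_t$. Then $(Q+X_t)f_t=D_tg_t'$ and $(Q+X_t')f_t=D_tg_t$. So, at each date,
$$D_t\,(g_t'^2-g_t^2)=f_t\cdot(2Q+X_t+X_t')f_t\ge2f_t\cdot Qf_t.$$
Lemma 1 gives $(x_t-x_t')(m_t'-m_t)\le0$. Hence, again at each date,
$$\sum_{t\ge1}\delta^tD_t\,(g_t'^2-g_t^2)=\delta D_0\,(m_1'-m_1)+\sum_{t\ge1}\delta^t(x_t-x_t')(m_t'-m_t)\le c|D_0|.$$

Let $\phi(u)\equiv\delta^{-\min\{u,N\}}$. Adjacent weights have ratio $1$ or $1/\delta$, so Cauchy–Schwarz gives $\langle\phi f,Qf\rangle\ge\alpha\langle\phi f,f\rangle$, where
$$\alpha\equiv1+\rho^2-\rho\big(\delta^{1/2}+\delta^{-1/2}\big)=\big(1-\rho\sqrt\delta\big)\big(1-\rho/\sqrt\delta\big)>0.$$
Weight the datewise inequalities by $\phi$ and sum over dates. The sums converge absolutely because $\phi$ is bounded and both policies have finite cost. Letting $N\to\infty$ yields
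$$2\alpha\sum_{t\ge1}\sum_k\delta^{-k}f_t(t+k)^2\le c\sum_u\delta^{-u}|D_0(u)|<\infty.$$
So $g_t(t+k)\to h_k$ for each $k$. Since $X_t=(e_t-Qg_t)/g_t$, we get $X_t(t+k)\to Z_k$, and thus $x_t(t+k)\to z_k$.

**(ii)** Let the agent choose $x_1(1)=\rho/\lambda-1>0$ and $x_1(2)=y$, and then follow $z$. Now $g_t(0)=\rho g_t(1)$, whereas in the steady state $g_t(0)=\lambda g_t(1)$. In both cases, eliminating $g_t(0)$ leaves the coefficient $\rho/\lambda$ on $g_t(1)$ in the equation at date 1. The later equations also coincide. So $g_t(u)=h_{u-t}$ and $m_t(u)=M_{u-t}$ for $u\ge1$. For $u<1$ we have $m_t(u)<m_t(1)$. Lemma 1 applies.

**(iii)** The case $z=0$ is trivial. Suppose $z\neq0$ and $c$ is not exceptional. Then $M_k$ is bounded away from $c$ off the support of $z$.

*Step 1: Euler equations.* Consider policies whose time $t$ stock is $\xi_u$ at dates $u\le t+L$, is $y_t$ at $t+n$, and is zero afterwards. If $y=0$, set $y_t=0$. Otherwise choose $y_t$ to minimize $V_t+\gamma^2y_t$, so that $g_t(t+n)=\gamma$.

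The ratio $\lambda_u\equiv g_t(u)/g_t(u+1)$ is the same for all $t>u$ and depends only on $(\xi_v)_{v\le u}$. It satisfies
$$\xi_u=\rho/\lambda_u+\rho\lambda_{u-1}-1-\rho^2.$$
The endowment determines $\lambda_u$ continuously for $u\le L$. I use $\ell_u\equiv\log\lambda_u$, for $u\ge n$, as coordinates near the steady state.

Let $\Lambda_k\equiv\lambda_t\cdots\lambda_{t+k-1}$. The elimination that gave (2) now gives
$$V_t=\frac1\rho\sum_{k=0}^L\Lambda_k\Lambda_{k+1}+\frac{\Lambda_n^2}{1-\rho\lambda_{t+L}+y_t}.$$
Up to constants, the present value of costs is
$$J\equiv\sum_t\delta^t\big(V_t+\gamma^2y_t+c\,\xi_{t+L}\big)=\text{const}+\sum_t\delta^tK(\ell_t,\ldots,\ell_{t+L}).$$
Here $K$ is the sum of the following monomials:

- (a) $\Lambda_k\Lambda_{k+1}/\rho$ for $0\le k\le L$;
- (b) $c\rho/\lambda_{t+L}$, and a positive multiple of $\lambda_{t+L}$;
- (c) $2\gamma\Lambda_n$, if $y>0$;
- (d) $\rho^{i-2}\Lambda_L^2\lambda_{t+L}^i$ for each $i\ge2$, if $y=0$.

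Let $\sigma_u\equiv c-m_{u-L}(u)$. By the envelope theorem, $\partial J/\partial\xi_u=\delta^{u-L}\sigma_u$. So the Euler equations $\delta^{-u}\partial J/\partial\ell_u=0$, for $u\ge n$, say that $\sigma_u=\delta\lambda_u^2\sigma_{u+1}$.

Take a solution uniformly near the steady state. Then $\sigma$ is bounded, so it vanishes. If $y>0$, we also get $m_t(t+n)=\gamma^2+\delta c=c$. Purchases are nonnegative, and the remaining inequalities of Lemma 1 hold, by uniform closeness. So the solution is the optimal policy.

*Step 2: Linearization.* At the steady state, the Jacobian of the Euler equations is a banded Toeplitz operator with symbol
$$b(\zeta)=\sum_W W\,E_W(\zeta)\,E_W\big(1/(\delta\zeta)\big).$$
The sum is over the monomials $W$, evaluated at the steady state. The coefficient of $\zeta^k$ in $E_W$ is the exponent of $\lambda_{t+k}$ in $W$.

A Toeplitz operator with a continuous symbol is invertible on $\ell^2(\mathbb N)$ if the symbol has no zeros on the unit circle and has winding number zero (Böttcher and Silbermann, 1999, Chapter 1). Step 3 verifies these conditions. The implicit function theorem then gives, for nearby endowments, a solution whose deviation from the steady state is small in $\ell^2$. This solution converges, and it is optimal by Step 1.

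*Step 3: The symbol.* Let $\tilde b(\zeta)\equiv(1-\zeta)(1-1/(\delta\zeta))b(\zeta)$. For each monomial, write $P(\zeta)\equiv(1-\zeta)E_W(\zeta)=\sum_jp_j\zeta^j$. Since $\sum_j p_j=0$, for $|\zeta|=1$ we have
$$\operatorname{Re}\big[P(\zeta)P(1/(\delta\zeta))\big]=-\sum_{j<l}p_jp_l\,\beta_{jl}\,|\zeta^j-\zeta^l|^2,\qquad\beta_{jl}\equiv\frac{\delta^{-j}+\delta^{-l}}2.$$
I bound this expression for each type of monomial.

- (a) $P=2-\zeta^k-\zeta^{k+1}$, so it is at least $-\beta_{k,k+1}|1-\zeta|^2$.
- (b) $P=\pm(\zeta^L-\zeta^n)$, so it equals $\beta_{Ln}|1-\zeta|^2$.
- (c) $P=1-\zeta^n$, so it is nonnegative.
- (d) $P=2+(i-2)\zeta^L-i\zeta^n$. Only the pair $(0,L)$ can contribute negatively, and it has the smallest weight. So the expression is at least $\beta_{0L}|P(\zeta)|^2\ge0$.

Summing, on the unit circle,
$$\operatorname{Re}\tilde b(\zeta)\ge\beta_{Ln}|1-\zeta|^2\,\frac\rho\lambda\left(c-\sum_{k=0}^L\delta^{L-k}\frac{\lambda^{2k+2}}{\rho^2}\right).$$
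The bracket is positive because $c=M_L$ and $h_k>\lambda^{k+1}/\rho$ for $0\le k\le L$.

Now $\tilde b$ is invariant under $\zeta\mapsto1/(\delta\zeta)$. So the harmonic function $\operatorname{Re}\tilde b$ is nonnegative on both boundaries of the annulus $1\le|\zeta|\le1/\delta$, and positive inside. Also $b(1)>0$, because each $E_W$ has coefficients of one sign. Thus $b$ has no zeros with $1\le|\zeta|\le\delta^{-1/2}$. On $|\zeta|=\delta^{-1/2}$ it equals $\sum_WW|E_W|^2>0$, so its winding number is zero. ∎

### A.7 Proof of Proposition 3

The claim about $x^*$ follows from Lemma 3: raising $\delta$ lowers $S$ and so raises $\lambda$.

For $V^*$, let dots denote derivatives in $\delta$ along an active branch, and let $\Delta_k\equiv h_k^2-h_{k+1}^2$. We have $2\gamma\dot\gamma=-c$. Differentiating $M_L=c$ gives
$$\sum_{k\le L}\delta^{L-k}\big(2h_k\dot h_k+M_{k-1}\big)=0.\tag{A.10}$$
On a pure branch, (2) and (A.10) force $\dot\lambda<0$, and so $\dot h_0<0$. On a split branch $\dot h_n<0$, so $\dot\lambda\le0$ again gives $\dot h_0<0$.

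It remains to rule out a split branch with $\dot\lambda>0$ and $\dot h_0\ge0$. There, the terms of (A.10) with $k\le0$ are positive. I show that the other terms are nonnegative, which is a contradiction.

For $0\le k\le n$, (A.8) gives
$$h_k=h_0\,\omega_{n-k}+\gamma\,\omega_k,\qquad\omega_k\equiv\frac{\lambda^{-k}-\lambda^k}{\lambda^{-n}-\lambda^n}.$$
Each $\omega_k$ is nondecreasing in $\lambda$, because $v\coth v$ is increasing for $v>0$. So $2h_k\dot h_k\ge-cf_k$, where $f_k\equiv h_k\omega_k/\gamma$. It suffices to show that $M_{k-1}\ge cf_k$ for $1\le k\le L$.

By (A.8), $\Delta_k=A^2(1-q)(q^k-\epsilon^2q^{-k-1})$ for $0\le k\le L$. Hence $\Delta_{k+1}\le q\Delta_k$ for $0\le k<L$. By (A.4), $\delta d_k=d_{k+1}+\Delta_k$. Starting from $d_n=0\le d_L$, backward induction gives $0\le d_{k+1}\le qd_k$ for $0\le k\le L$. Also $d_0\le M_0$.

So each term of the sequence $(M_0,d_1,\ldots,d_L)$ is at most $q$ times the previous one. The sequence $\big(c(f_{k+1}-f_k)\big)_{k=0}^L$ is a positive multiple of $q^k+\epsilon q^{-k-1}$, so each of its terms is at least $q$ times the previous one. Both sequences sum to $c$. Hence the partial sums of the first dominate those of the second, which says that $M_{k-1}\ge cf_k$. ∎

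### A.8 Proof of Proposition 4

The right-hand side of (1) increases in $\rho$ and $\delta$, so raising them preserves (1). By (A.2) and (A.5), for $k\ge0$ we have $H^*>k$ if and only if $\rho h_k>\gamma$.

If $\rho h_k=\gamma$, then $k=L$ on every active branch. Indeed, $k<L$ implies $H^*>k$, and $k>L$ implies $h_k\le\gamma$. So monotonicity follows if $\rho h_L/\gamma$ has a positive derivative along active branches.

*Persistence.* Let dots denote derivatives in $\rho$. If $\dot h_n\le0$ and $\dot\lambda\le0$, then (2) gives $\dot h_k<0$ for all $k\le L$, contradicting $M_L=c$.

On a pure branch, $\dot h_n\le0$ would imply $\dot\lambda<0$. So $\rho h_L=h_n$ has a positive derivative. On a split branch $\dot h_n=0$, so $\dot\lambda>0$. Then $\rho h_L=\rho\lambda\gamma+\lambda^n$ has a positive derivative.

*Patience.* Now let dots denote derivatives in $\delta$. I claim that
$$\dot y>0\quad\text{or}\quad\frac{\mathrm d}{\mathrm d\delta}\frac{h_n}{\gamma}>0.\tag{A.11}$$
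One of these two derivatives vanishes on each branch. So (A.11) gives $\dot y\ge0$ and, by (A.7), a positive derivative for $\rho h_L/\gamma$.

Suppose (A.11) fails. Then $\dot h_n<0$, and (2) gives $\dot\lambda<0$. By (A.7), $h_L/\gamma$ has a nonpositive derivative, so
$$2h_L\dot h_L\le-ch_L^2/\gamma^2\le-c.$$

I next show that $\dot\Delta_k\le0$ for $0\le k\le L$. Put $r_k\equiv h_{k+1}/h_k$, $\mu_k\equiv1-r_k$ and $\kappa\equiv1/\lambda-1$. We have $r_L=\rho/(1+y)\ge\lambda$, and $1/r_{k-1}=\lambda+1/\lambda-r_k$ for $1\le k\le L$. So $\lambda\le r_k<1$ and
$$\mu_{k-1}=\frac{w+\mu_k}{1+w+\mu_k}.$$
Since $\dot\mu_L\le0<\dot w$, backward induction gives $\dot\mu_k/\mu_k\le\dot w/w$. Since $w=\lambda\kappa^2$, we have $\dot w/w\le2\dot\kappa/\kappa$.

By (2), $\Delta_k=q^k\mu_k(2-\mu_k)/\big(\rho^2(\kappa+\mu_k)^2\big)$. Therefore
$$\frac{\dot\Delta_k}{\Delta_k}=2k\frac{\dot\lambda}{\lambda}+\frac1{\kappa+\mu_k}\left(\frac{2(r_k/\lambda-1)}{1+r_k}\cdot\frac{\dot\mu_k}{\mu_k}-2\dot\kappa\right).$$
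The coefficient $2(r_k/\lambda-1)/(1+r_k)$ lies in $[0,\kappa]$, so $\dot\Delta_k\le0$.

It follows that $2h_k\dot h_k\le-c$ for $0\le k\le L$. So these terms of (A.10) are nonpositive, and the term with $k=0$ is negative because $M_{-1}<c$. For $k<0$, (2) gives
$$2h_k\dot h_k+M_{k-1}\le q^{-k}\big(2h_0\dot h_0+M_{-1}\big)<0.$$
This contradicts (A.10) and proves (A.11).

*The patient limit.* As $\delta\to1$, the right-hand side of (1) increases to $(1+\rho^2)/(1-\rho^2)^3$. So (1) eventually holds. By (A.9), $\lambda$ stays away from zero and $n\log\lambda=\log\gamma+O(1)$. Since $\lambda<\rho$, we get $n\to\infty$ and $\delta^n\to1$.

Along any subsequence on which $\lambda$ converges, (2) gives $h_k-A\lambda^{|k|}\to0$. By (A.3) and dominated convergence, $M_L=c$ becomes
$$A^2\,\frac{1+q}{1-q}=c.\tag{A.12}$$
The left-hand side is increasing in $\lambda$, so $\lambda\to\bar\lambda$. The claim follows because $H^*\in\{n-1,n\}$. ∎

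### A.9 Proof of Proposition 5

**(i)** If $z=0$, then $C^*=1/(1-\rho^2)$. Otherwise Lemma 2 gives $L=y=0$. Then $x^*=1/V^*-1/(1+\rho^2V^*)$, and $M_0=c$ reads
$$\frac1{(V^*)^2}-\frac{\delta\rho^2}{(1+\rho^2V^*)^2}=\frac1c.$$
Proposition 4(i) of Davies (2026a) shows that, for this solution with $x^*>0$, the cost $V^*+cx^*$ has a positive derivative in $\rho$. The claim follows by continuity.

**(ii)** For small $c$, Lemma 3 gives
$$C^*=\sqrt c\,\Big(2S-\frac{\rho\gamma}S\Big)-c(1+\rho^2)=2\sqrt c-c\big(1+\rho^2-\rho\sqrt{1-\delta}\big)+O(c^{3/2}).$$
The middle expression is analytic in $(\rho,\sqrt c)$, so the expansion can be differentiated in $\rho$.

**(iii)** *Step 1: Reduction to one parameter.* Let $a\equiv\rho\gamma$. On a split branch, $h_n/\gamma=1$ and
$$\frac{h_k}\gamma=\lambda\frac{h_{k+1}}\gamma+\frac{\lambda^{k+1}}a\quad(0\le k\le L),\qquad\sum_{k\le L}\delta^{L-k}\Big(\frac{h_k}\gamma\Big)^2=\frac1{1-\delta}.\tag{A.13}$$
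So $\lambda$ and $h_0/\gamma$ are smooth functions of $a$ alone, with $\mathrm d\lambda/\mathrm da>0$. Along the branch,
$$C^*=\gamma\,\Phi(a)-c(1-\rho)^2,\qquad\Phi(a)\equiv\frac{h_0}\gamma+\frac{aw}{1-\delta}.$$
Hence
$$\frac{\mathrm dC^*}{\mathrm d\rho}=\gamma^2\Phi'(\rho\gamma)+2c(1-\rho).\tag{A.14}$$

Let $c$ be non-exceptional for $\rho=1$, and suppose the claim fails. Condition (1) holds for $\rho$ near one. So there are $\rho_i\to1$ and active branches along which $\mathrm dC^*/\mathrm d\rho\ge0$. By (A.9), $\lambda$ stays in a compact subset of $(0,1)$ and $n$ is bounded. Pass to a subsequence on which the branch is fixed and $(\lambda,y)$ converges.

On a pure branch $\rho_ih_L\le\gamma\le h_L$, so the limit would make $c$ exceptional. The branch is therefore split, and its limit at $\rho=1$ has $0\le y\le x$. By (A.14), a contradiction follows if $\Phi'<0$ at this limit. I show that both terms of $\Phi$ have negative derivatives.

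*Step 2: The variance term.* For $0\le k\le L$ we have $h_k/\gamma=(h_0/\gamma)\omega_{n-k}+\omega_k$, as in Section A.7. For $k<0$ we have $h_k/\gamma=\lambda^{-k}h_0/\gamma$. Since $\lambda$ rises with $a$, a nonnegative derivative of $h_0/\gamma$ would give the sum in (A.13) a positive derivative. That sum is constant, so $h_0/\gamma$ has a negative derivative.

*Step 3: An equation for the branch.* Define
$$s\equiv\frac A\gamma=\frac{\lambda}{a(1-q)},\qquad p\equiv s\lambda^n,\qquad\tau\equiv\frac1p-1.$$
At the limit, (2) gives $1/p=(1-q)/\big(\lambda(1-\lambda+y)\big)$. So $0\le y\le x$ implies $\lambda\le\tau\le1/\lambda$.

Along the branch, $h_k/\gamma=s\lambda^k+(1-p)\lambda^{n-k}$ for $0\le k\le n$, and
$$(1-q)c=M_L-qM_n=\sum_{k=0}^L\delta^{L-k}\big(h_k^2-qh_{k+1}^2\big).$$
Dividing by $(1-q)\gamma^2$ gives
$$F(\lambda,s)\equiv\sum_{k=0}^L\delta^{L-k}\big[s^2(1+q)q^k+2p(1-p)\big]=\frac1{1-\delta}.\tag{A.15}$$
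With $\Sigma\equiv\sum_{k=0}^L(q/\delta)^k$, this rearranges to
$$(1/\delta-1)(1+q)\Sigma=(1+\tau^2)(q/\delta)^n+2\tau q^n.$$
At the limit, $1+\tau^2\le(1+q)/q$ and $2\tau q^n\le(1+q)q^L$. Substituting $(q/\delta)^n=1+(q/\delta-1)\Sigma$ then gives $\Sigma\le(1+q^n)/(1-q)$.

Let $\bar k$ be the mean of $k\in\{0,\ldots,L\}$ under the weights $(q/\delta)^k/\Sigma$. The weight on $\{k\ge i\}$ is at most $(q/\delta)^i$, so $\bar k\le\Sigma-1$. Since $\bar k=0$ when $n=1$, in all cases
$$\bar k\le\frac{q(1+q)}{1-q}.\tag{A.16}$$

*Step 4: The acquisition term.* We have $aw=(1-\lambda)/\big((1+\lambda)s\big)$. Let $\nu\equiv2\lambda/(1-q)$. Implicit differentiation of (A.15) gives
$$\frac{\mathrm d\log(aw)}{\mathrm d\log\lambda}=-\frac{\nu sF_s-\lambda F_\lambda}{sF_s}.$$
The denominator is
$$sF_s=2\sum_{k=0}^L\delta^{L-k}\big[s^2(1+q)q^k+p(1-2p)\big],$$
which is positive because $s^2(1+q)q^k\ge2p^2$. Since $p(1-2p)=s^2q^n(\tau-1)$, the numerator is
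$$2s^2\delta^L\sum_{k=0}^L\Big(\frac q\delta\Big)^k\Big[(1+q)(\nu-k)-q-q^{n-k}(\tau-1)(n-\nu)\Big].$$

The bounds on $\tau$, together with $(1-\lambda)\nu\le1$, give
$$(\tau-1)(n-\nu)\le\max\{n(1-\lambda)/\lambda,\,1\}.$$
Write $n=k+j$ with $j\ge1$, and use $j\lambda^{j-1}(1-\lambda)\le1$. This gives
$$q^{n-k}(\tau-1)(n-\nu)\le\lambda(1-\lambda)k+\lambda.$$
So the square bracket is at least $(1+q)\nu-(1+\lambda)(\lambda+k)$. By (A.16), its weighted mean is at least
$$(1+q)\frac{2\lambda-(1+\lambda)q}{1-q}-\lambda(1+\lambda)=\frac{\lambda}{1+\lambda}\Big[(1+\lambda^2)(2+\lambda)-(1+\lambda)^2\Big]>0.$$
Thus $aw$ has a negative derivative in $\lambda$, and hence in $a$. So $\Phi'<0$ at the limit. ∎

### A.10 Proof of Proposition 6

Let dots denote derivatives in $\delta$ along an active branch. If $\dot x\le0$, then $\dot C^*<0$ because $\dot h_0<0$ by Section A.7. If $\dot x>0$, then (A.1) gives
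$$\dot C^*=\Big(c-\sum_{k\le L}h_k^2\Big)\dot x-h_n^2\,\dot y.$$
This is negative because $\sum_{k\le L}h_k^2>M_L=c$, and because $\dot y\ge0$ by (A.11).

For the limit, note that
$$A=\big((1+\rho^2+x)^2-4\rho^2\big)^{-1/2},\qquad-\frac{\partial A}{\partial x}=A^2\,\frac{1+q}{1-q}.$$
So $A+cx$ is strictly convex in $x$, with first-order condition (A.12). If $c\ge(1+\rho^2)/(1-\rho^2)^3$, then its minimizer is zero, and $z=0$ for every $\delta$. Otherwise Section A.8 shows that $x^*$ converges to the minimizer and that $V^*-A\to0$. The formula holds in both cases.

By the envelope theorem, the derivative of the minimum in $\rho$ has the sign of $1-\rho^2-x$ at the minimizer. At $x=1-\rho^2$ we have $-\partial A/\partial x=1/\big(4(1-\rho^2)^{3/2}\big)$. The minimizer lies above $1-\rho^2$ when this quantity exceeds $c$, and below when it is less than $c$. ∎
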